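\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{Damped Hamiltonian Sampling on Sparse L\'evy Graphs:\\ A Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short proofs of the two convergence theorems of Zheng, Gao and Duan for damped nonlocal Hamiltonian dynamics on graphs. Local exponential convergence follows from one inequality, $\dot V_r\le-2rV_r$, which holds along the nonlinear flow for every rate $r$ up to the optimal one. Three choices of $r$ give global existence, the sharp rate away from critical damping, and the polynomial factor at critical damping. No modal decomposition, semigroup estimate or Duhamel bootstrap is needed. The total error bound for the sparse scheme then follows from a union bound on the edge weights and one error recursion, without negative association or Bernstein's inequality. Both theorems are obtained in full, the second without any restriction on the sampling budget.
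\end{abstract}

\section{Introduction}

A sampler for a multimodal distribution must move mass between distant regions, and inertia can speed up this transport. Wang and Li~\cite{WL} formulated accelerated flows of probability densities as damped Hamiltonian systems. Zhou et al.~\cite{ZLZL} developed such systems on finite state spaces, using the discrete transport geometry of Maas~\cite{Maas} and others. Recently, Zheng, Gao and Duan~\cite{ZGD} combined inertia with randomly sampled L\'evy-type edges. Their analysis has two theorems. The first gives local exponential convergence at the rate of the linearized system \cite[Theorem~3.1]{ZGD}. The second builds on it to bound the total error of the sparse time-discrete scheme \cite[Theorem~3.2]{ZGD}.

The only earlier proofs of these theorems known to us are those of~\cite{ZGD}. For the first, the linearized equation is solved mode by mode, and the result is lifted to a semigroup bound on phase space. Duhamel's formula and a weighted bootstrap then restore the nonlinearity. For the second, the edge indicators are shown to be negatively associated and are split into sign classes. A variance bound and a Bernstein inequality are applied at every time level of an auxiliary full-graph scheme, and two Gronwall arguments connect the three trajectories.

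For linear damped equations, modified energies are a classical alternative to modal analysis; see Haraux and Zuazua~\cite{HZ}. The closest work to ours is that of Arnold et al.~\cite{AESW}, who obtained sharp rates for the Goldstein--Taylor system from an energy with an antiderivative cross term. Our quadratic form is a graph version of theirs. Dell'Oro, Liverani and Pata~\cite[Section~4.3]{DLP} obtained the polynomial factor for resonant linear wave equations by letting a parameter in the energy depend on the final time, and we borrow this device. Adding higher-order terms to a quadratic form goes back to Lyapunov~\cite{Lya}. Treating large and small entries separately is standard in matrix sparsification~\cite{AHK,DZ}.

In this paper, we use these ideas to shorten both proofs. First, we write the cross term so that one computation covers all damping regimes, and we absorb the nonlinearity with one cubic term. The first theorem is then read off from a single differential inequality. Second, we bound the sampling error edge by edge, so that the dependence between edges plays no role. Third, we compare the sparse scheme directly with the continuous flow. Apart from calculus and the existence and continuation theorem for ordinary differential equations, no outside result is used.

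Section~\ref{sec:model} recalls the dynamics and its discretization. Section~\ref{sec:conv} states the estimates, and Section~\ref{sec:concl} summarizes them. Appendix~\ref{app} contains the proofs.

\section{Hamiltonian Dynamics on Graphs}\label{sec:model}

\subsection{Preliminaries}

Consider a graph on $N\ge2$ nodes with symmetric weights $\nu_{ij}\ge0$, whose edges are the pairs of positive weight. Fix a positive probability vector $\pi$ and a damping constant $\gamma>0$. A state consists of a positive probability vector $\rho$ and an edge field $u$ with $u_{ij}=-u_{ji}$. The logarithmic mean
\[
\theta(a,b)=\int_0^1a^xb^{1-x}\,\mathrm dx
\]
is smooth, symmetric, increasing and homogeneous of degree one on $(0,\infty)^2$. Put $\theta_{ij}=\theta(\rho_i,\rho_j)$ and $G_i=\log(\rho_i/\pi_i)+1$. The dynamics of~\cite{ZGD} is
\begin{equation}\label{eq:flow}
\dot\rho_i=-\sum_j\theta_{ij}u_{ij}\nu_{ij},\qquad
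\dot u_{ij}=G_i-G_j-\gamma u_{ij}+\mathcal C_{ij}(\rho,u),
\end{equation}
where
\[
\mathcal C_{ij}(\rho,u)=\frac12\sum_l\Bigl(\partial_1\theta(\rho_i,\rho_l)\,u_{il}^2\,\nu_{il}-\partial_1\theta(\rho_j,\rho_l)\,u_{jl}^2\,\nu_{jl}\Bigr).
\]
Convergence is measured by
\[
\mathcal L(\rho,u)=E+\mathcal K,\qquad
E=\sum_i\rho_i\log\frac{\rho_i}{\pi_i},\qquad
\mathcal K=\frac14\sum_{i,j}\theta_{ij}u_{ij}^2\nu_{ij}.
\]

\subsection{Sparse graph discretization}\label{sec:sampling}

The full graph has weights $\nu_{ij}\propto|x_i-x_j|^{-d-\alpha}$, $i\ne j$, for fixed grid points $x_i\in\mathbb R^d$. We use only that these weights are positive and symmetric. Set
\[
D_\nu=\max_i\sum_{l\ne i}\nu_{il},\qquad
p_{ij}=\frac{\nu_{ij}}{\sum_{l\ne i}\nu_{il}},\qquad
Q_{ij}=1-(1-p_{ij})^m(1-p_{ji})^m.
\]
Each node $i$ makes $m\ge1$ draws from $p_{i\cdot}$, all draws being independent. Pairs in a fixed set $\mathcal E_{\rm loc}$ of nearest-neighbor edges keep the weight $\tilde\nu_{ij}=\nu_{ij}$. Any other pair receives the weight $\tilde\nu_{ij}=\nu_{ij}/Q_{ij}$ if one of its endpoints draws the other, and $\tilde\nu_{ij}=0$ otherwise.

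For symmetric weights $w_{ij}\ge0$ and times $t_k=k\Delta t$, the semi-implicit scheme is
\begin{equation}\label{eq:scheme}
\begin{aligned}
u_{ij}^{k+1}&=u_{ij}^k+\Delta t\bigl(G_i^k-G_j^k+\mathcal C_{ij}(\rho^k,u^k)-\gamma u_{ij}^{k+1}\bigr),\\
\rho_i^{k+1}&=\rho_i^k-\Delta t\sum_j\theta(\rho_i^k,\rho_j^k)\,u_{ij}^{k+1}w_{ij},
\end{aligned}
\end{equation}
with $\mathcal C$ also formed from $w$. The sparse scheme is the case $w=\tilde\nu$.

\section{Convergence analysis}\label{sec:conv}

We treat the continuous flow first, then the time step, and finally the sampled graph.

\subsection{Continuous-time mixing}

\subsubsection{Linearization around equilibrium}

Write $\rho_i=\pi_i(1+\varphi_i)$ and $\theta^0_{ij}=\theta(\pi_i,\pi_j)$. Let $\mathcal H=\{\varphi:\sum_i\pi_i\varphi_i=0\}$, and let $\mathcal U$ be the space of all antisymmetric edge fields. These spaces and $\mathcal X=\mathcal H\times\mathcal U$ carry the Euclidean norms
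\[
\|\varphi\|^2=\|\varphi\|_{\ell^2(\pi)}^2=\sum_i\pi_i\varphi_i^2,\qquad
\|u\|^2=\frac12\sum_{i,j}\theta_{ij}^0u_{ij}^2\nu_{ij},\qquad
\|z\|^2=\|\varphi\|^2+\|u\|^2,
\]
where $z=(\varphi,u)$. We denote by $\mathcal V_\delta$ the set of states with $\|z\|<\delta$. Define
\[
(C\varphi)_{ij}=\varphi_i-\varphi_j,\qquad
(Bu)_i=\frac1{\pi_i}\sum_j\theta^0_{ij}u_{ij}\nu_{ij},\qquad A=BC.
\]
Antisymmetry of $u$ gives $Bu\in\mathcal H$ and $\langle C\varphi,u\rangle=\langle\varphi,Bu\rangle$.

\begin{lemma}[Local expansion]\label{lem:local}
On the ball $\|z\|\le\delta_1:=\frac12\min_i\sqrt{\pi_i}$, system \eqref{eq:flow} is a smooth differential equation in $\mathcal X$, and
\begin{gather}
\dot\varphi=-Bu+O(\|z\|^2),\qquad \dot u=C\varphi-\gamma u+O(\|z\|^2),\label{eq:lin}\\
\tfrac14\|z\|^2\le\mathcal L\le\|z\|^2.\label{eq:equiv}
\end{gather}
\end{lemma}

\begin{assumption}[Spectral gap]\label{ass:gap}
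There is $\lambda_1>0$ such that $\langle A\varphi,\varphi\rangle=\|C\varphi\|^2\ge\lambda_1\|\varphi\|^2$ for all $\varphi\in\mathcal H$.
\end{assumption}

By homogeneity, this is equivalent to \cite[Assumption~3.1]{ZGD}, which is stated for small $\varphi$. As in that paper, set $\gamma^*=2\sqrt{\lambda_1}$ and
\[
r_1=r_1(\gamma)=
\begin{cases}
\gamma/2,&\gamma\le\gamma^*,\\
\bigl(\gamma-\sqrt{\gamma^2-4\lambda_1}\bigr)/2,&\gamma>\gamma^*.
\end{cases}
\]
Thus $0<r_1\le\gamma/2$ and $r_1(\gamma-r_1)=\min\{\gamma^2/4,\lambda_1\}$.

\subsubsection{A Lyapunov function for each rate}

Under Assumption~\ref{ass:gap}, $A$ is invertible on $\mathcal H$. For $0\le r\le r_1$, define
\begin{equation}\label{eq:F}
\Phi=-A^{-1}Bu,\qquad
F_r=\|z\|^2+\frac{4r(\gamma-r)}{\gamma}\langle\varphi,\Phi\rangle,\qquad
\kappa_r=1-\frac{2r(\gamma-r)}{\gamma\sqrt{\lambda_1}}.
\end{equation}
If $u$ is a gradient field, then $u_{ij}=\Phi_j-\Phi_i$, so the cross term pairs the displacement $\rho-\pi$ with the momentum. We do not assume that $u$ is a gradient field. For $\lambda_1=1$ and $r=r_1$, the coefficient of the cross term is $\min\{\gamma,4/\gamma\}$, as in \cite[Theorem~2.2]{AESW}.

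\begin{lemma}[Lyapunov inequality]\label{lem:lyap}
Under Assumption~\ref{ass:gap}, we have $\kappa_r\ge2(r_1-r)^2/\gamma^2$ for $0\le r\le r_1$. Moreover, there are $b>0$ and $\delta\in(0,\delta_1]$, independent of $r$, such that
\[
V_r:=F_r+b\,(F_{3r_1/4})^{3/2}
\]
satisfies, on $\mathcal V_\delta$ and along the nonlinear flow \eqref{eq:flow},
\[
\kappa_r\|z\|^2\le V_r\le3\|z\|^2,\qquad \dot V_r\le-2rV_r.
\]
\end{lemma}

The choices $r=0$, $r=r_1$ and $r=r_1-r_1/(1+r_1t)$ yield \cite[Theorem~3.1]{ZGD}.

\begin{theorem}[Local exponential convergence]\label{thm:local}
Under Assumption~\ref{ass:gap}, let $\delta$ be as in Lemma~\ref{lem:lyap} and let $\delta_0=\delta/2$. Every solution of \eqref{eq:flow} starting in $\mathcal V_{\delta_0}$ exists for all $t\ge0$, stays in $\mathcal V_\delta$, and obeys
\[
\mathcal L(\rho(t),u(t))\le C_{\rm ent}(1+t)^2e^{-2r_1t}\,\mathcal L(\rho(0),u(0)).
\]
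For $\gamma\ne2\sqrt{\lambda_1}$, the bound holds without the factor $(1+t)^2$. The constant $C_{\rm ent}$ depends only on $\gamma$ and $\lambda_1$.
\end{theorem}

\begin{proof}
The two lemmas and the theorem are proved in Appendix~\ref{app:local}.
\end{proof}

\begin{remark}
The proof gives explicit prefactors for $e^{-2r_1t}\mathcal L(\rho(0),u(0))$. They are $12\max\{\gamma,\gamma^*\}/|\gamma-\gamma^*|$ for $\gamma\ne\gamma^*$, and $24e^2(1+\sqrt{\lambda_1}\,t)^2$ for $\gamma=\gamma^*$.
\end{remark}

\subsection{Temporal discretization error}

From now on, $\nu$ denotes the full-graph weights, and $(\rho(t),u(t))$ is a full-graph solution as in Theorem~\ref{thm:local}. The scheme starts from the same data. As in~\cite{ZGD}, its iterates are assumed to stay in a fixed region
\[
\mathcal D=\Bigl\{(\rho,u):\ \min_i\rho_i\ge\rho_{\min},\ \sum_i\rho_i=1,\ \|u\|_\infty\le U_{\max}\Bigr\},\qquad\rho_{\min}>0.
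\]
We need the velocity bound only on pairs with $w_{ij}>0$. The usual argument for one-step methods \cite[Section~II.3]{HNW} handles the time step and a change of weights together.

\begin{lemma}[Perturbed scheme]\label{lem:scheme}
Let $\varepsilon=\max_{i\ne j}|w_{ij}-\nu_{ij}|\le D_\nu$, and suppose that the iterates of \eqref{eq:scheme} lie in $\mathcal D$ for $t_k\le T$. Then
\[
\|\rho^k-\rho(t_k)\|_\infty\le e^{\Lambda T}(\Delta t+\varepsilon)\qquad(t_k\le T),
\]
where $\Lambda$ is independent of $w$, $\Delta t$, $k$ and $T$.
\end{lemma}

\begin{proof}
This is shown in Appendix~\ref{app:time}.
\end{proof}

\subsection{Sparse graph approximation error}

It remains to bound $\varepsilon$ for $w=\tilde\nu$. A retained edge always has a small weight error, and an edge of large weight is unlikely to be missed.

\begin{lemma}[Edge weight error]\label{lem:weights}
The error $\varepsilon=\max_{i\ne j}|\tilde\nu_{ij}-\nu_{ij}|$ never exceeds $D_\nu$. For every $\delta_{\rm p}\in(0,1)$, it is at most $D_\nu\log(N/\delta_{\rm p})/m$ with probability at least $1-\delta_{\rm p}$.
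\end{lemma}

\begin{theorem}[Finite-horizon total error bound]\label{thm:total}
Let the full graph satisfy Assumption~\ref{ass:gap}, and let the initial state lie in $\mathcal V_{\delta_0}$. Suppose that the iterates $(\rho_h^k,u_h^k)$ of the sparse scheme lie in $\mathcal D$ for $t_k\le T$. For every $m\ge1$ and $\delta_{\rm p}\in(0,1)$, with probability at least $1-\delta_{\rm p}$, all $t_k\le T$ satisfy
\begin{equation}\label{eq:total}
\|\rho_h^k-\pi\|_{\ell^2(\pi)}\le e^{\Lambda T}\Delta t
+D_\nu e^{\Lambda T}\min\Bigl\{1,\frac{\log(N/\delta_{\rm p})}{m}\Bigr\}
+C_{\exp}(1+t_k)e^{-r_1t_k},
\end{equation}
where $C_{\exp}=2\sqrt{C_{\rm ent}}\,\|z(0)\|$. In particular, for $K=\lfloor T/\Delta t\rfloor$ and any $C_0\ge1$,
\begin{equation}\label{eq:total2}
\|\rho_h^k-\pi\|_{\ell^2(\pi)}\le e^{\Lambda T}\Delta t
+D_\nu e^{\Lambda T}\sqrt{\frac{\log(C_0N(K+1)/\delta_{\rm p})}{m}}
+C_{\exp}(1+t_k)e^{-r_1t_k}.
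\end{equation}
None of the constants depends on $m$, $\Delta t$ or $k$.
\end{theorem}

\begin{proof}
The lemma and the theorem are proved in Appendix~\ref{app:graph}.
\end{proof}

\begin{remark}
Estimate \eqref{eq:total2} is \cite[Theorem~3.2]{ZGD}. Three hypotheses made there are not needed: the small-sampling condition $m(p_{ij}+p_{ji})\le1$, the Bernstein admissibility condition, and the confinement of the full-graph discrete trajectory. As in~\cite{ZGD}, the constants depend on the grid. The order $m^{-1}$ in \eqref{eq:total} is therefore a statement for fixed $N$.
\end{remark}

\section{Conclusion}\label{sec:concl}

The two convergence theorems of~\cite{ZGD} rest on two elementary facts.

(i) Near equilibrium, the nonlinear flow satisfies $\dot V_r\le-2rV_r$ for all $r\in[0,r_1]$. The only spectral information used is the gap inequality.

(ii) With high probability, every sampled weight is close to its full-graph value. This event does not involve the trajectory, so it serves all time levels at once.

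Like the original results, ours are local and concern a fixed graph. We do not obtain a radius $\delta$ or a constant $\Lambda$ that is uniform under grid refinement.

\appendix
\section{Proofs of theoretical results}\label{app}

\subsection{Local convergence}\label{app:local}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
On the ball we have $|\varphi_i|\le\frac12$, so the vector field is smooth. It conserves mass and antisymmetry, hence takes values in $\mathcal X$. The expansions $\theta_{ij}=\theta_{ij}^0+O(\|z\|)$, $G_i-G_j=\varphi_i-\varphi_j+O(\|z\|^2)$ and $\mathcal C_{ij}=O(\|z\|^2)$ give \eqref{eq:lin}.

Next, $E=\sum_i\pi_ig(\varphi_i)$ with $g(x)=(1+x)\log(1+x)-x$. Since $g(0)=g'(0)=0$ and $\frac23\le g''\le2$ on $[-\frac12,\frac12]$, we get $\frac13\|\varphi\|^2\le E\le\|\varphi\|^2$. Monotonicity and homogeneity give $\frac12\theta_{ij}^0\le\theta_{ij}\le\frac32\theta^0_{ij}$, so $\frac14\|u\|^2\le\mathcal K\le\frac34\|u\|^2$. This proves \eqref{eq:equiv}.
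\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lyap}]
Put $s=\gamma-r$ and $I=\langle\varphi,\Phi\rangle$. For $0\le r\le r_1$ we have $r\le s$ and $rs\le\lambda_1$. All $O$-terms below are uniform in $r\in[0,r_1]$ and $\|z\|\le\delta_1$.

\medskip\noindent\textbf{Step 1: Size of $F_r$.}
The identity $\|C\Phi\|^2=\langle A\Phi,\Phi\rangle=-\langle u,C\Phi\rangle$ gives $\|C\Phi\|\le\|u\|$. Together with the gap inequality, this yields
\begin{equation}\label{eq:I}
\langle A\Phi,\Phi\rangle\le\|u\|^2,\qquad
\sqrt{\lambda_1}\,|I|\le\|\varphi\|\,\|u\|\le\tfrac12\|z\|^2.
\end{equation}
Hence $\kappa_r\|z\|^2\le F_r\le(2-\kappa_r)\|z\|^2$. Since $rs\le\lambda_1$ and $s-r\ge2(r_1-r)$,
\[
\kappa_r\ge1-\frac{2\sqrt{rs}}\gamma=1-\sqrt{1-\frac{(s-r)^2}{\gamma^2}}\ge\frac{(s-r)^2}{2\gamma^2}\ge\frac{2(r_1-r)^2}{\gamma^2}.
\]

\medskip\noindent\textbf{Step 2: Derivative of $F_r$.}
By \eqref{eq:lin}, $\dot\varphi=A\Phi+O(\|z\|^2)$ and $\dot\Phi=-\varphi-\gamma\Phi+O(\|z\|^2)$. Using $B=C^*$ and \eqref{eq:I}, we obtain
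\[
\frac{\mathrm d}{\mathrm dt}\|z\|^2=-2\gamma\|u\|^2+O(\|z\|^3),\qquad
\dot I\le\|u\|^2-\|\varphi\|^2-\gamma I+O(\|z\|^3).
\]
Collecting terms with $\gamma=r+s$, we find a constant $M$, independent of $r$, such that
\begin{equation}\label{eq:dF}
\dot F_r+2rF_r\le-\frac{2(s-r)}{\gamma}\Bigl[r\|\varphi\|^2+s\|u\|^2+2rsI\Bigr]+M\|z\|^3\le M\|z\|^3.
\end{equation}
Indeed, $rs|I|\le\sqrt{rs}\,\|\varphi\|\|u\|$ by \eqref{eq:I}, so the bracket is at least $(\sqrt r\,\|\varphi\|-\sqrt s\,\|u\|)^2$.

\medskip\noindent\textbf{Step 3: Cubic correction.}
By Step~1, $F_{3r_1/4}$ is positive definite. Thus $P=(F_{3r_1/4})^{3/2}$ is $C^1$ and comparable to $\|z\|^3$, and \eqref{eq:dF} gives $\dot P\le-\frac94r_1P+O(\|z\|^4)$. Fix $b$ so large that $\frac14br_1P\ge(M+1)\|z\|^3$. For $V_r=F_r+bP$ and $r\le r_1$,
\[
\dot V_r+2rV_r\le M\|z\|^3-\tfrac14br_1P+O(\|z\|^4)\le-\|z\|^3+O(\|z\|^4).
\]
Choose $\delta\le\delta_1$ so that, on $\mathcal V_\delta$, the right side is nonpositive and $bP\le\|z\|^2$. The bounds on $V_r$ then follow from Step~1.
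\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Consider the maximal solution in the open ball $\mathcal V_\delta$. By Lemma~\ref{lem:lyap}, $e^{2rt}V_r$ is nonincreasing along it, so
\begin{equation}\label{eq:master}
\kappa_r\|z(t)\|^2\le3e^{-2rt}\|z(0)\|^2\qquad\text{for every }r\in[0,r_1].
\end{equation}

(i) Take $r=0$. Since $\kappa_0=1$, the solution stays in the compact set $\|z\|\le\frac{\sqrt3}2\delta$. It is therefore global and remains in $\mathcal V_\delta$.

(ii) Take $r=r_1$. Then $\kappa_{r_1}=1-\min\{\gamma/\gamma^*,\gamma^*/\gamma\}$. For $\gamma\ne\gamma^*$ this is positive, and $\|z(t)\|^2\le3\kappa_{r_1}^{-1}e^{-2r_1t}\|z(0)\|^2$.

(iii) For any $\gamma$ and a given $t$, take $r=r_1-r_1/(1+r_1t)$ in \eqref{eq:master}. Then $(r_1-r)t\le1$, and the lower bound on $\kappa_r$ gives
\[
\|z(t)\|^2\le\frac{3e^2\gamma^2}{2r_1^2}(1+r_1t)^2e^{-2r_1t}\|z(0)\|^2.
\]
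By \eqref{eq:equiv}, the bounds in (ii) and (iii) hold for $\mathcal L$ with an extra factor $4$.
\end{proof}

\subsection{Temporal discretization error}\label{app:time}

\begin{proof}[Proof of Lemma~\ref{lem:scheme}]
Write $y=(\rho,u)$, and let $(f_\rho,f_u)(y;w)$ be the vector field \eqref{eq:flow} with weights $w$. Enlarge $\mathcal D$ to contain $\mathcal V_\delta$, and hence the exact solution $y(t)$. A velocity on a pair with $w_{ij}=0$ affects no other variable, so on such pairs we set $u^k_{ij}=u_{ij}(t_k)$. These coordinates carry no error. In all other coordinates, with $\tau=\Delta t/(1+\gamma\Delta t)\le\min\{\Delta t,1/\gamma\}$, the scheme reads
\[
y^{k+1}=y^k+\Delta t\,\Psi(y^k,w,\tau),
\]
where
\[
\Psi(y,w,\tau)=\Bigl(f_\rho\bigl(\rho,u+\tau f_u(y;w);w\bigr),\ (1-\gamma\tau)f_u(y;w)\Bigr).
\]
The exact solution satisfies $y(t_{k+1})=y(t_k)+\int_{t_k}^{t_{k+1}}\Psi(y(t),\nu,0)\,\mathrm dt$.

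The map $\Psi$ is smooth near the compact convex set $\mathcal D\times[0,2D_\nu]^{\binom N2}\times[0,1/\gamma]$, so it is bounded and Lipschitz there. In particular, $y(t)-y(t_k)=O(\Delta t)$ in the integral. Subtracting the two updates, we see that $e_k=\|y^k-y(t_k)\|_\infty$ obeys
\[
e_{k+1}\le e_k+\Lambda\Delta t\,(e_k+\Delta t+\varepsilon),\qquad e_0=0,
\]
where $\Lambda$ depends only on the bound and the Lipschitz constant of $\Psi$. Therefore
\[
e_k+\Delta t+\varepsilon\le(1+\Lambda\Delta t)^k(\Delta t+\varepsilon)\le e^{\Lambda T}(\Delta t+\varepsilon).\qedhere
\]
\end{proof}

\subsection{Sparse graph error}\label{app:graph}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Local edges carry no error. For any other pair, put $x=2m\nu_{ij}/D_\nu$. Since $p_{ij},p_{ji}\ge\nu_{ij}/D_\nu$, the pair is missed with probability $1-Q_{ij}\le e^{-x}$. If it is retained, its error is
\[
\nu_{ij}\frac{1-Q_{ij}}{Q_{ij}}\le\frac{\nu_{ij}}{e^x-1}\le\frac{\nu_{ij}}x=\frac{D_\nu}{2m}.
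\]
If it is missed, its error is $\nu_{ij}\le D_\nu$. This proves the first claim.

Let $\ell=\log(N/\delta_{\rm p})>\frac12$. The event $\varepsilon>D_\nu\ell/m$ requires that some pair with $\nu_{ij}>D_\nu\ell/m$ be missed. Each such pair has $x>2\ell$, so this event has probability at most $N^2e^{-2\ell}=\delta_{\rm p}^2\le\delta_{\rm p}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:total}]
Since $\pi$ is a probability vector and $|\rho_i-\pi_i|\le|\varphi_i|$,
\[
\|\rho_h^k-\pi\|_{\ell^2(\pi)}\le\|\rho_h^k-\rho(t_k)\|_\infty+\|z(t_k)\|.
\]
Bound the first term by Lemmas~\ref{lem:scheme} and~\ref{lem:weights}, and the second by Theorem~\ref{thm:local} and \eqref{eq:equiv}. This gives \eqref{eq:total}. Estimate \eqref{eq:total2} follows from $\min\{1,a\}\le\sqrt a$ and $C_0(K+1)\ge1$.
\end{proof}

\end{document}
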